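\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lab}{\mathit{label}}

\title{Network-Decompositions of Small Arboricity: \\ An Exponential Lower Bound and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contracting the clusters of a vertex partition of a graph yields the \emph{supergraph} of the partition. Barenboim, Elkin and Gavoille (2015) showed that every $n$-vertex graph has a partition into clusters of diameter at most $3^{k-1}-1$ whose supergraph has arboricity $O(n^{1/k}\log n)$. If only the chromatic number of the supergraph has to be this small, then diameter $2k-2$ suffices, by a result of Linial and Saks. To our knowledge, no lower bound superlinear in $k$ was known for arboricity.

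We prove that for small $k$ an exponential diameter is necessary. For every fixed $\epsilon>0$, large $n$ and $4\le k\le(2-\epsilon)\log\log n$, there is an $n$-vertex graph in which arboricity $n^{1/k}\,\mathrm{polylog}(n)$ requires clusters of weak diameter greater than $2^{k/2-2}$. The proof applies an inequality of Brunn--Minkowski type inside an abelian Cayley graph.

We also give two upper bounds, both for weak diameter and arboricity $n^{1/k}$. For $k\le(1-\epsilon)\log\log n$, diameter $O(k^3 2^k)$ can be achieved in $O(k^3 2^k)$ randomized distributed rounds with unbounded messages. For $2\le k\le\frac{\log n}{2\log\log n}$, there are partitions of diameter $k^{O(\sqrt k)}\log^2 n$. So the optimal weak diameter is $2^{\Theta(k)}$ up to $k=\Theta(\log\log n)$, and the exponential growth ends there.
\end{abstract}

\section{Introduction}
{\bf 1.1 Network-Decompositions and Arboricity\\}
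Let $G=(V,E)$ be an $n$-vertex graph, viewed as a network whose vertices exchange messages in synchronous rounds. Let $Q$ be a partition of $V$ into \emph{clusters}. The \emph{supergraph} ${\cal G}(Q)$ is the simple graph on the clusters in which two clusters are adjacent if an edge of $G$ joins them. The \emph{weak diameter} of $Q$ is the largest distance in $G$ between two vertices of the same cluster. For the \emph{strong diameter}, distances are measured inside the cluster. If $Q$ has diameter at most $D$ and ${\cal G}(Q)$ is $\chi$-colorable, then $Q$ is a \emph{$(D,\chi)$-network-decomposition}.

This notion is due to Awerbuch, Goldberg, Luby and Plotkin \cite{AGLP89}. Their algorithm keeps merging clusters of high degree with nearby clusters. The resulting supergraph is easy to color because it is sparse: it has small \emph{arboricity}. Barenboim, Elkin and Gavoille \cite{BEG15} developed a constant-time version of this method. In $O(3^k)$ randomized rounds they compute a partition of strong diameter at most $3^{k-1}-1$ whose supergraph has arboricity $O(n^{1/k}\log n)$ \cite[Corollary 4.4]{BEG15}. They also obtain diameter $2^{O(k)}$ with arboricity $O(n^{1/k})$ \cite[Theorem 5.2]{BEG15}. Small arboricity is what allows them to color the supergraph by a fast deterministic procedure.

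For the chromatic number alone a far better tradeoff holds. Linial and Saks \cite{LS93} showed that strong $(2k-2,O(n^{1/k}\log n))$-network-decompositions always exist, and that this is nearly tight. Elkin and Neiman \cite{EN16} gave a distributed construction of such decompositions. These results do not bound the arboricity. This leaves the question of whether the factor $3^k$ in \cite{BEG15} comes from the merging method, or whether every sparse supergraph must pay it. The only lower bound we are aware of is $\Omega(k)$, inherited from the chromatic number.

\medskip\noindent{\bf 1.2 The Lower Bound\\}
We show that an exponential factor is unavoidable when $k$ is small, which is the main regime of \cite{BEG15}. For large $n$ and $1\le D\le\frac{\log n}{14\log\log n}$, we construct an $n$-vertex graph in which every partition of weak diameter at most $D$ has a supergraph of arboricity
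$$ n^{\Omega(1/\log(2D))}. $$
For fixed $D$ the exponent is $\frac{1}{2\log(2D)}-o(1)$. (See Theorem \ref{thm:lower}. All logarithms are to base 2.) In comparison, the exponent for the chromatic number is $\Theta(1/D)$.

Consequently, for fixed $\epsilon>0$ and $4\le k\le(2-\epsilon)\log\log n$, arboricity $n^{1/k}\,\mathrm{polylog}(n)$ requires diameter greater than $2^{k/2-2}$. At diameter $\lfloor\frac{\log n}{14\log\log n}\rfloor$ a polylogarithmic number of colors is always enough, while the arboricity may have to be $n^{\Omega(1/\log\log n)}$. These bounds concern the existence of partitions, so they hold in every model of computation. They apply to strong diameter as well, and to the maximum degree of the supergraph.

\medskip\noindent{\bf 1.3 Upper Bounds\\}
Let $D(n,k)$ be the least $D$ such that every $n$-vertex graph has a partition of weak diameter at most $D$ whose supergraph has arboricity at most $n^{1/k}$. We improve the known upper bound on $D(n,k)$ in two ways. Unlike the results of \cite{BEG15}, ours do not bound the strong diameter.

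First, the base 3 can be replaced by 2. For $k\le(1-\epsilon)\log\log n$ and large $n$ we show that $D(n,k)=O(k^3 2^k)$. The partition is computed in $O(k^3 2^k)$ randomized rounds, using unbounded messages (Theorem \ref{thm:two}).

Second, the restriction $k=O(\log\log n)$ in our lower bound is necessary. For $2\le k\le\frac{\log n}{2\log\log n}$ we show that $D(n,k)\le k^{O(\sqrt k)}\log^2 n$ (Theorem \ref{thm:large}). In particular, the weak diameter and the arboricity can both be made $2^{O((\log n)^{1/3}(\log\log n)^{2/3})}$. The tradeoff of \cite{BEG15} balances them at $2^{O(\sqrt{\log n})}$.

Together, the three results give
$$ \log D(n,k)=\Theta(\min\{k,\log\log n\}) \qquad\mbox{for large $n$ and } 5\le k\le\Big(\frac{\log\log n}{\log\log\log n}\Big)^2 . $$
We do not determine the exact base of the exponential. It lies between $\sqrt2$ and $2$ for weak diameter, and between $\sqrt2$ and $3$ for strong diameter. We also leave open whether the diameter and the arboricity can both be polylogarithmic.

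\medskip\noindent{\bf 1.4 Our Techniques and Earlier Ones\\}
The usual hard instances for clustering are graphs of large girth. A $\Delta$-regular graph of girth greater than $D$ has $\Delta^{\Omega(D)}$ vertices, so such graphs cannot give a bound above $n^{O(1/D)}$. We need graphs with only $\Delta^{O(\log D)}$ vertices, and so we start from $m$-dimensional tori of side $2D$.

The geometric fact behind the proof is the following. Superimpose two tilings of $\R^m$ whose tiles have about the same volume, with a random shift between them. Then an average tile of one meets $2^{\Omega(m)}$ tiles of the other, however large the tiles are. Our graph consists of many tori, joined along a few pseudorandom shifts. The difficulty is that the partition is chosen after the shifts, and may be adapted to them. We overcome this by assigning to each point a Gaussian vector that records its position in its own tile. Expansion forces the vectors at the two ends of a random edge to be almost uncorrelated. We show that two tiles can share only a $2^{-m/2}$ fraction of their volume in such uncorrelated positions, up to a constant factor.

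The Gaussian vector is given by the triangular map of Knothe \cite{K57} and Rosenblatt \cite{R52}. Our overlap inequality (Lemma \ref{lem:overlap}) follows Knothe's proof of the Brunn--Minkowski inequality and Rioul's proof of the entropy power inequality \cite{R17}. The shifts are chosen as in Alon and Roichman \cite{AR94}. The closest use of such geometry that we know of is by Vander Woude et al.\ \cite{VDPRV23}. They deduce from the Brunn--Minkowski inequality that in every partition of $\R^m$ into sets of diameter at most $D$, some unit ball meets at least $(1+2/D)^m$ sets. The base of their bound tends to 1 as $D$ grows, whereas ours stays $\sqrt2$.

Our upper bounds do not merge clusters. The first starts from a sparse neighborhood cover \cite{AP90}, and intersects its sets until they stop shrinking. The second starts from a Linial--Saks decomposition with few colors, and applies a form of iterated barycentric subdivision, a standard tool of dimension theory.

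\medskip\noindent{\bf 1.5 Related Work\\}
The deterministic algorithm of \cite{AGLP89} was improved by Panconesi and Srinivasan \cite{PS96}, and polylogarithmic time was reached by Rozho\v{n} and Ghaffari \cite{RG20}. Later uses of the merging method include \cite{EM19,GP19}. Awerbuch and Peleg \cite{AP90} studied tradeoffs between radius and sparsity for covers and partitions. Filtser \cite{F20} gives upper and lower bounds for partitions in which every small ball meets few clusters. That condition does not limit the number of neighbors of a whole cluster. Sparse supergraphs for powers of sparse graphs are constructed in \cite{NOPZ20}. Lower bounds on the distortion of distances in supergraphs appear in \cite{CDH24}.

\section{Preliminaries}
We write $B_r(v)$ for the set of vertices at distance at most $r$ from $v$. The graph $G^r$ joins all pairs of distinct vertices at distance at most $r$. The parameters $k$ and $D$ are always integers. The phrase \emph{with high probability} means with probability at least $1-n^{-c}$, for any desired constant $c$.

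The \emph{arboricity} of a graph is the least number of forests that cover its edges. If it equals $a$, then any $q$ vertices span at most $aq$ edges. A graph with an acyclic orientation of out-degree at most $a$ has arboricity at most $a$. An \emph{$H$-partition} of degree $a$ \cite{BE08} is an ordered partition $(S_1,S_2,\ldots)$ of the vertices in which each vertex of $S_i$ has at most $a$ neighbors in $\bigcup_{j\ge i}S_j$. It gives rise to such an orientation.

\begin{fact}[Linial and Saks \cite{LS93}]\label{fact:ls}
For every integer $1\le m\le\log n$, every $n$-vertex graph has a strong $(O(n^{1/m}\log n),m)$-network-decomposition.
\end{fact}

\section{The Lower Bound}
Section \ref{sc:overlap} proves a geometric inequality. Section \ref{sc:graph} describes the graph, and Section \ref{sc:analysis} applies the inequality to its partitions.

\subsection{The Overlap of Two Tiles}\label{sc:overlap}
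A \emph{tile} is a translate of a finite nonempty union of cubes $v+[0,1)^m$, $v\in\Z^m$. It need not be connected. For a tile $A$, let $|A|$ be its volume, and let $A^\circ$ be the union of the interiors of its cubes.

For $0\le i\le m$, let $h_i(x_1,\ldots,x_i)$ be the $(m-i)$-dimensional volume of the set of points of $A$ whose first $i$ coordinates are $x_1,\ldots,x_i$. Thus $h_0=|A|$, and $h_m$ is the indicator function of $A$. Let $\Phi$ be the standard normal distribution function. For $x\in A^\circ$ and $1\le i\le m$, define
$$ F_i(x)=\frac{\int_{-\infty}^{x_i}h_i(x_1,\ldots,x_{i-1},u)\,du}{h_{i-1}(x_1,\ldots,x_{i-1})}\in(0,1), \qquad g_{A,i}(x)=\Phi^{-1}(F_i(x)). $$
The map $g_A=(g_{A,1},\ldots,g_{A,m})$ is the Knothe--Rosenblatt map of $A$. It satisfies $g_{A+t}(x+t)=g_A(x)$ for every $t\in\R^m$.

\begin{lem}\label{lem:knothe}
The map $g_A$ has the following properties.\\
(a) If $X$ is uniform in $A$, then each $g_{A,i}(X)$ is a standard normal variable.\\
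(b) If $x,x'\in A^\circ$ first differ in coordinate $i$, and $x_i<x'_i$, then $g_{A,i}(x)<g_{A,i}(x')$.\\
(c) The map is smooth on $A^\circ$. Its Jacobian matrix is diagonal with positive entries, and their product is $|A|^{-1}(2\pi)^{m/2}e^{\|g_A(x)\|^2/2}$.
\end{lem}
\begin{proof}
The function $F_i$ is the conditional distribution function of $X_i$ given $X_1,\ldots,X_{i-1}$. It is continuous in $x_i$, so $F_i(X)$ is uniform in $(0,1)$. This gives (a). Part (b) holds because the integrand in $F_i$ is nonnegative, and is positive near $x_i$.

In the interior of one cube of $A$ all the functions $h_i$ are constant. There $F_i$ is an affine function of $x_i$ alone, with slope $h_i/h_{i-1}$. Hence
$$\frac{\partial g_{A,i}}{\partial x_i}=\frac{h_i}{h_{i-1}}\sqrt{2\pi}\,e^{g_{A,i}^2/2}.$$
The ratios multiply to $h_m/h_0=1/|A|$, which gives (c).
\end{proof}

\begin{lem}\label{lem:overlap}
For any two tiles $A,B\subset\R^m$,
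$$ \int_{A\cap B}e^{-\langle g_A(x),g_B(x)\rangle/2}\,dx\ \le\ 2^{-m/2}\sqrt{|A|\,|B|}. $$
\end{lem}
\begin{proof}
Consider $w=g_A+g_B$ on the open set $A^\circ\cap B^\circ$, which has full measure in $A\cap B$. By Lemma \ref{lem:knothe}(b), $w$ is injective. Apply the inequality $\alpha+\alpha'\ge2\sqrt{\alpha\alpha'}$ to each diagonal entry of its Jacobian matrix. By Lemma \ref{lem:knothe}(c), the determinant $J$ of this matrix satisfies
$$ J\ \ge\ \frac{2^m(2\pi)^{m/2}}{\sqrt{|A|\,|B|}}\;e^{(\|g_A\|^2+\|g_B\|^2)/4}. $$
On the other hand, a change of variables gives
$$ \int_{A^\circ\cap B^\circ}e^{-\|w(x)\|^2/4}J(x)\,dx\ \le\ \int_{\R^m}e^{-\|u\|^2/4}\,du=(4\pi)^{m/2}. $$
The lemma follows, since $\|w\|^2=\|g_A\|^2+\|g_B\|^2+2\langle g_A,g_B\rangle$.
\end{proof}

\subsection{The Graph}\label{sc:graph}
Let $n$ be larger than a suitable absolute constant, and let $1\le D\le\frac{\log n}{14\log\log n}$. Set
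$$ \ell=\lceil\log n\rceil,\qquad s=\ell^6,\qquad \lambda=\frac{1}{2\ell^2},\qquad L=2D. $$
Choose a prime $p$ between $2(2s+1)^D$ and $4(2s+1)^D$. Then $p\le(\log n)^{7D}\le\sqrt n$. Finally, set
$$ m=\Big\lfloor\frac{\log(n/p)}{\log L}\Big\rfloor,\qquad \Gamma=\Z_L^m\times\Z_p,\qquad N=|\Gamma|\le n. $$
Note that $1\le m\le m\log L\le\ell$.

\begin{lem}\label{lem:shifts}
There are $z_1,\ldots,z_s\in\Gamma$, with $\Z_p$-components $y_1,\ldots,y_s$, such that:\\
(a) $|\frac1s\sum_j\chi(z_j)|\le\lambda$ for every nontrivial character $\chi$ of $\Gamma$;\\
(b) $\sum_j c_jy_j\ne0$ in $\Z_p$ for every nonzero $c\in\Z^s$ with $\sum_j|c_j|\le D$.
\end{lem}
\begin{proof}
Choose the $z_j$ independently and uniformly. A nontrivial character has mean zero. By Hoeffding's inequality, applied to real and imaginary parts, (a) fails with probability at most $4Ne^{-s\lambda^2/8}=4Ne^{-\ell^2/32}<1/2$. There are at most $(2s+1)^D$ vectors $c$ in (b). Since $p>D$ is prime, each of them gives a zero sum with probability $1/p$. So (b) fails with probability at most $1/2$.
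\end{proof}

Fix such elements. The graph $G$ has vertex set $\Gamma$. For every $v\in\Gamma$, $1\le j\le s$ and $e\in\{0,1\}^m$, it has an edge between $v$ and $v+z_j+(e,0)$. By (a) the $z_j$ generate $\Gamma$, and so $G$ is connected.

Fix a partition $Q$ of $G$ of weak diameter at most $D$. We call the sets $\Z_L^m\times\{y\}$, $y\in\Z_p$, \emph{fibers}. A \emph{piece} is a nonempty intersection of a cluster with a fiber.

\begin{lem}\label{lem:box}
In each of the first $m$ coordinates, the vertices of a piece lie within $D$ consecutive residues modulo $L$.
\end{lem}
\begin{proof}
Let $r=\lfloor D/2\rfloor$. Two vertices of a piece are joined by a walk of at most $D$ steps. Each step adds or subtracts an element $z_j+(e,0)$. The walk starts and ends in the same fiber, so by Lemma \ref{lem:shifts}(b) each $z_j$ is added as many times as it is subtracted. Thus the $z_j$ cancel, and there are at most $r$ additions and at most $r$ subtractions. Hence in each coordinate the two vertices differ, modulo $L$, by an integer in $[-r,r]$.

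Fix a coordinate and a vertex of the piece, and represent all vertices of the piece by their offsets in $[-r,r]$ from this vertex. The difference of two offsets lies in $[-2r,2r]$, and is congruent to an integer in $[-r,r]$. As $3r<L$, it equals that integer. So the offsets lie within $r+1\le D$ consecutive integers.
\end{proof}

\subsection{Analysis of the Supergraph}\label{sc:analysis}
Consider the group $\Omega=(\R/L\Z)^m\times\Z_p$. It contains $\Gamma$ and has volume $N$. Identify each vertex $v$ with the unit cube $v+([0,1)^m\times\{0\})$. The pieces then partition $\Omega$.

By Lemma \ref{lem:box}, each piece $A$ is the bijective image of a tile $\tilde A\subset\R^m$ that lies in a half-open cube of side $D=L/2$. Define $g:\Omega\to\R^m$, almost everywhere, by using the map $g_{\tilde A}$ on each piece $A$. For any two pieces $A,B$ and any $t\in\Omega$,
\begin{equation}\label{eq:overlap}
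\int_{A\cap(B-t)}e^{-\langle g(x),g(x+t)\rangle/2}\,dx\ \le\ 2^{-m/2}\sqrt{|A|\,|B|}.
\end{equation}
Indeed, suppose that $A$ meets $B-t$. The preimage of $B-t$ in $\R^m$ is a union of translates of $\tilde B$ that differ by vectors of $L\Z^m$. Both $\tilde A$ and $\tilde B$ lie in half-open cubes of side $L/2$, so only one of these translates meets $\tilde A$. Lemma \ref{lem:overlap}, applied to $\tilde A$ and this translate, gives (\ref{eq:overlap}).

Next we define a random step in $\Omega$. Let $X\in\Omega$, $j\in\{1,\ldots,s\}$ and $U\in[0,1)^m$ be independent and uniform. Put $t=z_j+(U,0)$ and $Y=X+t$.

\begin{lem}\label{lem:mix}
Every square-integrable $f:\Omega\to\R$ satisfies
$$ \big|\,\E[f(X)f(Y)]-(\E f(X))^2\,\big|\ \le\ \lambda\cdot\E[f(X)^2]. $$
\end{lem}
\begin{proof}
The characters of $\Omega$ are $\chi(x,y)=\exp(2\pi i(\langle\xi,x\rangle/L+\eta y/p))$, for $\xi\in\Z^m$ and $\eta\in\Z_p$. By Parseval's identity, $\E[f(X)f(Y)]=\sum_\chi|\hat f(\chi)|^2\,\E\chi(t)$. The trivial character contributes $(\E f(X))^2$. It therefore suffices to show that $|\E\chi(t)|\le\lambda$ for every other $\chi$.

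We have $\E\chi(t)=\E\chi(z_j)\cdot\E\chi(U,0)$. If $\chi$ is nontrivial on $\Gamma$, then Lemma \ref{lem:shifts}(a) bounds the first factor. Otherwise $\xi$ is a nonzero vector of $L\Z^m$, and the second factor is zero.
\end{proof}

\begin{lem}\label{lem:main}
The arboricity $a$ of ${\cal G}(Q)$ satisfies $4a+1\ge2^{m/2}/(8\ell)$.
\end{lem}
\begin{proof}
Every piece has volume between $1$ and $D^m$. Classify the pieces by the value of $\lfloor\log|A|\rfloor$. There are at most $m\log D+1\le\ell$ classes. Hence there is a class ${\cal A}$ whose union $W$ has volume $\beta N$, with $\beta\ge1/\ell$. Its pieces have volumes in $[\nu,2\nu)$ for some $\nu$, and so their number $M$ is at most $\beta N/\nu$.

Let $I$ be the indicator of the event that $X,Y\in W$. Lemma \ref{lem:mix}, applied to the indicator function of $W$, gives
$$ \E I\ \ge\ \beta^2-\lambda\beta\ \ge\ \beta^2/2. $$
Let $f_i$ be equal to the $i$th coordinate of $g$ on $W$, and to zero elsewhere. The set $W$ is a union of pieces, so by Lemma \ref{lem:knothe}(a) we have $\E f_i(X)=0$ and $\E[f_i(X)^2]=\beta$. Applying Lemma \ref{lem:mix} to $f_1,\ldots,f_m$ and summing, we get
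$$ \E\big[I\cdot\langle g(X),g(Y)\rangle\big]\ \le\ m\lambda\beta\ \le\ \frac{\beta}{2\ell}\ \le\ \frac{\beta^2}{2}\ \le\ \E I. $$
Thus, conditioned on $I=1$, the inner product has expectation at most 1. By Jensen's inequality,
$$ \E\big[I\cdot e^{-\langle g(X),g(Y)\rangle/2}\big]\ \ge\ e^{-1/2}\,\E I\ \ge\ \beta^2/4. $$
We can therefore fix a value $t=z_j+(u,0)$ for which
$$ \int_{W\cap(W-t)}e^{-\langle g(x),g(x+t)\rangle/2}\,dx\ \ge\ \beta^2N/4. $$
Call an ordered pair $(A,B)$ of pieces of ${\cal A}$ a \emph{contact} if $A$ meets $B-t$. By (\ref{eq:overlap}), one contact contributes at most $2\nu\cdot2^{-m/2}$ to this integral. So the number $P$ of contacts satisfies
\begin{equation}\label{eq:many}
P\ \ge\ 2^{m/2}\,\frac{\beta^2N}{8\nu}\ \ge\ \frac{2^{m/2}}{8\ell}\,M.
\end{equation}

It remains to bound $P$ from above. If $x$ lies in the cube of a vertex $v$, then $x+t$ lies in the cube of $v+z_j+(e,0)$ for some $e\in\{0,1\}^m$. This vertex is a neighbor of $v$. Hence the two pieces of a contact belong to the same cluster or to adjacent clusters.

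Let $M_y$ be the number of pieces of ${\cal A}$ in fiber $y$. Consider the contacts $(A,B)$ with $A$ in fiber $y$, and thus with $B$ in fiber $y+y_j$. They involve at most $M_y+M_{y+y_j}$ clusters, which span at most $a(M_y+M_{y+y_j})$ edges of ${\cal G}(Q)$. A cluster has at most one piece in each fiber. Therefore each of these edges accounts for at most two of the contacts, and at most $M_y$ of the contacts lie within a single cluster. Summing over $y$, we obtain
$$ P\ \le\ \sum_y\big(M_y+2a(M_y+M_{y+y_j})\big)=(4a+1)M. $$
Together with (\ref{eq:many}), this proves the lemma.
\end{proof}

By the choice of $m$ we have $2^{m/2}\ge(n/p)^{1/(2\log L)}/\sqrt2$. Hence for large $n$ Lemma \ref{lem:main} gives
$$ 4a+1\ \ge\ \frac{(n/p)^{1/(2\log L)}}{12\log n}. $$
The right-hand side exceeds 1, because $n/p\ge\sqrt n$ and $L\le\log n$. So $a\ge1$, and $4a+1\le5a$.

To get exactly $n$ vertices, attach $n-N$ leaves to $G$. This preserves the distances within $\Gamma$. Restricting a partition to $\Gamma$ then increases neither its weak diameter nor the arboricity of its supergraph. We arrive at our main result.

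\begin{thm}\label{thm:lower}
For every sufficiently large $n$ and every $1\le D\le\frac{\log n}{14\log\log n}$, there is a connected $n$-vertex graph in which the supergraph of every partition of weak diameter at most $D$ has arboricity at least
$$ \frac{1}{60\log n}\left(\frac{n}{(\log n)^{7D}}\right)^{\frac{1}{2\log(2D)}}. $$
\end{thm}

Throughout this range the bound is $n^{\Omega(1/\log(2D))}$. For the largest admissible $D$ it is $n^{\Omega(1/\log\log n)}$.

\begin{col}\label{col:lower}
Fix $\epsilon>0$. For every sufficiently large $n$ and every $4\le k\le(2-\epsilon)\log\log n$, there is an $n$-vertex graph in which the supergraph of every partition of weak diameter at most $2^{k/2-2}$ has arboricity at least $n^{1/k+1/k^2}$.
\end{col}
\begin{proof}
Apply Theorem \ref{thm:lower} with $D=\lfloor2^{k/2-2}\rfloor$. Then $1\le D\le(\log n)^{1-\epsilon/2}$ and $2\log(2D)\le k-2$. The logarithm of the arboricity is at least
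$$ \frac{\log n}{k-2}-O(D\log\log n)\ \ge\ \frac{\log n}{k}+\frac{2\log n}{k^2}-O(D\log\log n). $$
The last term is $o(\log n/k^2)$.
\end{proof}

In this range $n^{1/k^2}$ exceeds every fixed power of $\log n$, so the corollary covers the arboricity $O(n^{1/k}\log n)$ of \cite{BEG15}. It also bounds the running time of any distributed algorithm for such partitions in which, after $T$ rounds, each vertex joins the cluster of a leader at distance at most $T$. The clusters then have weak diameter at most $2T$, and so $T>2^{k/2-3}$.

\section{Reducing the Base from Three to Two}
In this section we compute partitions of weak diameter $O(k^3 2^k)$. Message size and local computation are unrestricted.

\subsection{Neighborhood Covers}
A \emph{$(\rho,\tau)$-cover} is a family ${\cal F}$ of vertex sets such that every ball $B_\rho(v)$ is contained in some set of ${\cal F}$, and every vertex lies in at most $\tau$ sets. Such covers are due to Awerbuch and Peleg \cite{AP90}. The following sampling construction is standard (compare \cite{C98,TZ05,E06}), and we include it for completeness.

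\begin{lem}\label{lem:cover}
For integers $\rho\ge1$ and $1\le h\le n$, a $(\rho,O(hn^{1/h}\log n))$-cover whose sets have weak diameter at most $4h\rho$ can be computed in $O(h\rho)$ rounds, with high probability. Each vertex learns all the sets that contain it.
\end{lem}
\begin{proof}
Let $V_0=V$ and $V_h=\emptyset$. For $1\le i<h$, obtain $V_i$ by keeping each vertex of $V_{i-1}$ independently with probability $n^{-1/h}$. Each vertex $v$ finds the largest $i$ with $\dist(v,V_i)\le2i\rho$, and chooses a pair $(i,c)$ with $c\in V_i$ and $\dist(v,c)\le2i\rho$. Let $F_{i,c}$ be the union of the balls $B_\rho(v)$ over all $v$ that chose $(i,c)$. These sets form the cover.

Every $u\in F_{i,c}$ satisfies $\dist(u,c)\le(2i+1)\rho<\dist(u,V_{i+1})$. The first inequality bounds the diameter. The second shows that $c$ is closer to $u$ than all vertices of $V_{i+1}$. For $i\le h-2$, the probability that $V_i$ has $q$ or more such vertices is at most $(1-n^{-1/h})^q$. For $i=h-1$, the whole set $V_{h-1}$ has size $O(n^{1/h}\log n)$ with high probability, by the Chernoff bound. A union bound over $u$ and $i$ gives the claimed overlap. Finally, a vertex can determine all its sets from the topology and the random choices within distance $O(h\rho)$.
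\end{proof}

\subsection{Procedure Intersect}
Procedure Intersect receives a $(k+1,\tau)$-cover ${\cal F}$, with $\tau\ge2$. Let ${\cal F}_j$ be the family of all intersections of $2^j$ sets of ${\cal F}$, not necessarily distinct. Then ${\cal F}_j\subseteq{\cal F}_{j+1}$, and every vertex lies in at most $\tau^{2^j}$ sets of ${\cal F}_j$. Each vertex looks for a set that cannot be shrunk much by one more intersection. It needs to know only the sets of ${\cal F}$ that contain it, and its own ball of radius $k+1$.

\begin{algorithm}[H]
\caption{Procedure Intersect$({\cal F},k)$, executed by each vertex $v$}
\begin{algorithmic}[1]
\FOR{$j=0,1,\ldots,k+1$}
\STATE $A_j(v):=$ a smallest set of ${\cal F}_j$ that contains $B_{k+1-j}(v)$
\ENDFOR
\STATE $j(v):=$ the least $j\in\{0,\ldots,k\}$ with $|A_{j+1}(v)|\ge n^{-1/(k+1)}|A_j(v)|$
\STATE join the cluster named $(j(v),A_{j(v)}(v))$
\end{algorithmic}
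\end{algorithm}

The index in line 4 exists, since otherwise $|A_{k+1}(v)|<|A_0(v)|/n\le1$. Every cluster is contained in a set of ${\cal F}$. We say that a cluster named $(j,A)$ has \emph{level} $j$.

\begin{lem}\label{lem:intersect}
A cluster of level $j$ is adjacent to at most $2\tau^{2^k}n^{1/(k+1)}$ clusters of level at most $j$.
\end{lem}
\begin{proof}
Let an edge $(v,v')$ join the cluster $(j,A)$ to a cluster $(j',A')$, with $j'\le j$. Then $A'\supseteq B_{k+1-j'}(v')\supseteq B_{k-j}(v)$. So $A\cap A'$ is a set of ${\cal F}_{j+1}$ that contains $B_{k-j}(v)$, and therefore
$$ |A\cap A'|\ \ge\ |A_{j+1}(v)|\ \ge\ n^{-1/(k+1)}|A|. $$
On the other hand, $\sum_{A'\in{\cal F}_{j'}}|A\cap A'|\le\tau^{2^{j'}}|A|$. Hence for each $j'$ there are at most $\tau^{2^{j'}}n^{1/(k+1)}$ possible sets $A'$. Summing over $j'\le k$ completes the proof.
\end{proof}

Fix $\epsilon>0$, and let $k\le(1-\epsilon)\log\log n$. Use the cover of Lemma \ref{lem:cover} with $\rho=k+1$ and $h=2k(k+1)2^k$. For large $n$,
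$$ 2\tau^{2^k}\ \le\ n^{\frac{1}{2k(k+1)}}\cdot2^{O(2^k\log\log n)}\ \le\ n^{\frac{1}{k(k+1)}}. $$
So the bound of Lemma \ref{lem:intersect} is at most $n^{1/k}$. Listing the levels in decreasing order gives an $H$-partition of the supergraph. This establishes the next theorem.

\begin{thm}\label{thm:two}
Fix $\epsilon>0$, and let $n$ be sufficiently large and $1\le k\le(1-\epsilon)\log\log n$. In every $n$-vertex graph, a partition $Q$ of weak diameter $O(k^3 2^k)$ and an $H$-partition of ${\cal G}(Q)$ with $k+1$ parts and degree at most $n^{1/k}$ can be computed with high probability in $O(k^3 2^k)$ rounds, using unbounded messages.
\end{thm}

\section{Subexponential Diameter for Large $k$}
We now show that Corollary \ref{col:lower} does not extend beyond $k=O(\log\log n)$. We start from a network-decomposition with few colors, and split the colors into small groups. Each group yields a labeling of the vertices by elements of a partial order. These labelings are then combined into one partition.

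\subsection{Labels for One Group of Colors}
The idea is to let the nearby clusters compete for each vertex. If there is no clear winner, then the possible sets of front-runners compete next, and so on. Each repetition has one competitor fewer.

\begin{lem}\label{lem:group}
Let $d\ge2$ and $R\ge1$ be integers, and let $S=R(4d)^d$. Let ${\cal C}$ be a union of $d-1$ families of vertex sets, where the sets of each family are at pairwise distance more than $4S$. Then there are a partial order $\preceq$, whose chains have at most $d$ elements, and a map $\lab$ from $V$ to this order, such that:\\
(a) vertices at distance at most $R$ have comparable labels;\\
(b) for each vertex $v$, at most $d^2$ elements $o$ satisfy $o\preceq\lab(v)$;\\
(c) if $v$ lies in a set of ${\cal C}$ and $\lab(v)\preceq o$, then there is a set $C\in{\cal C}$ such that all vertices with label $o$ are within distance $2S$ of $C$.
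\end{lem}
\begin{proof}
We define \emph{objects} of ranks $1,\ldots,d$. Each object $o$ has a \emph{score} $f_o(v)\ge0$ at each vertex $v$. The objects of rank 1 are the sets $C\in{\cal C}$ and a dummy object $\bot$, with
$$ f_C(v)=\max\{0,\,2S-\dist(v,C)\},\qquad f_\bot(v)=S. $$
An object of rank $i+1$ is a set $\sigma$ of at least two objects of rank $i$. Its score is
$$ f_\sigma(v)=\tfrac12\max\Big\{0,\ \min_{o\in\sigma}f_o(v)-\max_{o\notin\sigma}f_o(v)\Big\}, $$
where $o$ ranges over objects of rank $i$, and an empty maximum is 0. By induction, every score changes by at most 1 along an edge. Let $\preceq$ be the reflexive and transitive closure of membership between objects. A chain has at most one object of each rank.

Fix a vertex $v$. Let $\alpha_1\ge\alpha_2\ge\cdots$ be its scores of rank $i$, padded with zeros. An object $\sigma$ of rank $i+1$ has a positive score exactly when, for some $j\ge2$ with $\alpha_j>\alpha_{j+1}$, it consists of the $j$ highest-scoring objects of rank $i$. Its score is then $(\alpha_j-\alpha_{j+1})/2$. This has three consequences.
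\begin{itemize}
\item[(i)] If $\sigma$ has a positive score at $v$, then so does every $o\preceq\sigma$.
\item[(ii)] At most $d-i+1$ objects of rank $i$ have a positive score at $v$. For $i=1$ this follows from the assumption on ${\cal C}$, and the bound drops by one with each rank.
\item[(iii)] The scores of rank $i+1$ at $v$ sum to $\alpha_2/2$.
\end{itemize}

Say that $v$ has a \emph{winner} of rank $i$ if $\alpha_1-\alpha_2>2R$. The winner is the object with score $\alpha_1$. We claim that $v$ has a winner of some rank. Suppose that it does not. If $\alpha_1\ge4R$ at a rank $i<d$, then $\alpha_2\ge\alpha_1/2$. By (ii) and (iii), some score of rank $i+1$ is then at least $\alpha_1/(4d)$. The top score of rank 1 is at least $S$, so by induction the top score of rank $d$ is at least $S/(4d)^{d-1}=4dR$. By (ii) it is the only positive score of rank $d$. So there is a winner of rank $d$, a contradiction. Define $\lab(v)$ to be the winner of least rank. It has a positive score at $v$.

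To prove (a), let $\dist(v,v')\le R$. Let $\lab(v)$ and $\lab(v')$ have ranks $i\le i'$, respectively. At $v$ the object $\lab(v)$ leads by more than $2R$, so at $v'$ it is still the unique highest-scoring object of rank $i$. If $i=i'$, the labels are therefore equal. Otherwise take an object $\sigma\preceq\lab(v')$ of rank $i+1$. By (i) it has a positive score at $v'$, so it contains the highest-scoring object of rank $i$ at $v'$. Hence $\lab(v)\preceq\sigma\preceq\lab(v')$.

Part (b) follows from (i) and (ii). For (c), the vertex $v$ has a score $2S>f_\bot(v)$ of rank 1. So $\lab(v)\ne\bot$, and hence $o\ne\bot$. Every object of rank 2 has a member other than $\bot$, and therefore $C\preceq o$ for some $C\in{\cal C}$. By (i), $f_C$ is positive at every vertex with label $o$.
\end{proof}

\subsection{Combining the Groups}
Along an edge the label may go up in one group and down in another. So we cannot simply cluster the vertices by their tuples of labels. Instead, each vertex grows a ball until the largest labels in it stabilize.

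\begin{lem}\label{lem:combine}
Let $b\ge1$ and $d\ge2$ be integers with $m=b(d-1)\le\log n$. Every $n$-vertex graph has a partition of weak diameter $O(bd\,(4d)^d\,n^{1/m}\log n)$ whose supergraph has arboricity at most $d^{2b}$.
\end{lem}
\begin{proof}
Let $R=2bd$ and $S=R(4d)^d$. Apply Fact \ref{fact:ls} to $G^{4S}$. This partitions $V$ into sets of weak diameter $O(Sn^{1/m}\log n)$ in $G$. The sets are colored with $m$ colors, and sets of the same color are more than $4S$ apart. Split the colors into $b$ groups of $d-1$ colors each. Lemma \ref{lem:group} provides a labeling $\lab_i$ for the $i$th group.

Let $0\le r\le bd$. By Lemma \ref{lem:group}(a), the values of $\lab_i$ on $B_r(v)$ form a chain. Let $\pi_r(v)$ be the $b$-tuple whose $i$th entry is the largest element of this chain. Order the tuples coordinatewise. Then $\pi_0(v)\preceq\pi_1(v)\preceq\cdots\preceq\pi_{bd}(v)$. Each entry can increase at most $d-1$ times, so there is an $r(v)<bd$ with $\pi_{r(v)}(v)=\pi_{r(v)+1}(v)$. Denote this tuple by $\pi(v)$. The clusters are the sets of vertices with a common value of $\pi$.

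Consider an edge $(v,v')$ with $r(v)\le r(v')$. Then $B_{r(v)}(v)\subseteq B_{r(v')+1}(v')$, and so $\pi(v)\preceq\pi(v')$. Thus adjacent clusters have comparable tuples. Orient each edge of the supergraph towards the smaller tuple. This orientation is acyclic, and by Lemma \ref{lem:group}(b) its out-degree is at most $d^{2b}$.

To bound the diameter, consider the cluster of a vertex $v$. Let $i$ be the group that contains the color of $v$, and let $o$ be the $i$th entry of $\pi(v)$. Then $\lab_i(v)\preceq o$. Every vertex of the cluster is within distance $bd$ of a vertex $u$ with $\lab_i(u)=o$. By Lemma \ref{lem:group}(c), the whole cluster lies within distance $bd+2S$ of a single set of the initial partition.
\end{proof}

Let $2\le k\le\frac{\log n}{2\log\log n}$. Take $d=\lceil\sqrt k\,\rceil+1$ and $b=\lfloor\frac{\log n}{2k\log d}\rfloor$. For large $n$ we have $b\ge1$ and $bd\le\log n$. Also $d^{2b}\le n^{1/k}$. Since $b\ge\frac{\log n}{4k\log d}$, it holds that $n^{1/m}\le d^{4k/(d-1)}\le d^{4\sqrt k}$. Lemma \ref{lem:combine} now gives the following theorem.

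\begin{thm}\label{thm:large}
For sufficiently large $n$ and $2\le k\le\frac{\log n}{2\log\log n}$, every $n$-vertex graph has a partition of weak diameter $k^{O(\sqrt k)}\log^2n$ whose supergraph has arboricity at most $n^{1/k}$.
\end{thm}

This diameter is $2^{o(k)}$ whenever $k/\log\log n\to\infty$. For $k=\lceil(\log n/\log\log n)^{2/3}\rceil$, both the weak diameter and the arboricity are $2^{O((\log n)^{1/3}(\log\log n)^{2/3})}$. Finally, we put the three bounds together.

\begin{col}
For sufficiently large $n$ and $5\le k\le(\log\log n/\log\log\log n)^2$,
$$ \log D(n,k)=\Theta(\min\{k,\log\log n\}). $$
\end{col}
\begin{proof}
For $k\le\log\log n$ the lower bound follows from Corollary \ref{col:lower}. It extends to larger $k$ because $D(n,k)$ is nondecreasing in $k$. For $k\le\frac12\log\log n$ the upper bound follows from Theorem \ref{thm:two}. For the remaining values it follows from Theorem \ref{thm:large}, since $\sqrt k\log k=O(\log\log n)$.
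\end{proof}

\end{document}
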